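\documentclass[11pt,reqno]{article}
\usepackage{latexsym,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Lip}{\operatorname{Lip}}
\newenvironment{pf}[1][Proof]{\par\noindent\textit{#1:}\ }{\hfill$\Box$\par\medskip}

\begin{document}
\title{Oracle complexity of Geoffrion proper solutions with a preset trade-off bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $m$ objectives, one weighted sum yields a Geoffrion proper solution with trade-off bound $m-1$. We study the cost of a smaller bound $M$ for unconstrained problems with smooth, strongly convex objectives on $\R^n$. We assume $M\geq n$, so that solutions exist, and let the accuracy $\eps$ tend to zero with all other parameters fixed. If $M<\min\{m,2^{(n+1)/2}\}-1$, then every randomized algorithm needs $\Omega(\eps^{-cn/\log^2(2M/n)})$ oracle calls, where $c>0$ is an absolute constant. This holds even when all Hessians are arbitrarily close to the identity. Hence $m-1$ is the exact threshold for linear convergence whenever $n+2\leq m\leq 2^{(n+1)/2}$. We also show that the exponent is optimal up to a factor $O(\log^2 n)$, and that $O(\log(1/\eps))$ calls suffice for every $m$ once $M>2^n-1$.
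\end{abstract}

\section{Introduction}
A Pareto solution of a multiobjective problem is of little use if a large gain in one objective can be bought with negligible losses in the others. Geoffrion \cite{geo} called a solution proper if such trade-offs are bounded. Shukla, Dutta, Deb and Kesarwani \cite{sddk} let the decision maker fix the bound $M$ in advance, and showed that the resulting approximate solutions behave well in the limit. For a recent use of preset bounds, see \cite{hf}.

Kesarwani, Shukla, Dutta and Deb \cite{ksdd} developed weighted sum, saddle point and KKT type conditions for these solutions. Their Theorem 4.2, an approximate form of a result of Geoffrion, states that an approximate minimizer of $\sum_{i=1}^m s_if_i$ with positive weights is approximately proper with bound $(m-1)\max_{i,j}s_i/s_j$. This is at best $m-1$. The sufficiency parts of their saddle point and KKT theorems rest on this result and also give bounds of at least $m-1$. They point out that a decision maker prefers smaller bounds, and give a discrete example in which a smaller bound is attained.

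When there are more objectives than variables, smaller bounds are available for convex problems too. For smooth, strongly convex objectives on $\R^n$, the theorems of Helly and Kakutani give a proper solution with bound $n$, however large $m$ is (Remark \ref{rem:exist}). Ordinary Pareto solutions of such problems are easy to compute. Descent methods converge linearly \cite{fvv,tfy}, that is, they reach accuracy $\eps$ with $O(\log(1/\eps))$ gradient evaluations, and the lower bound of Sampaio \cite{sam} for strongly convex objectives is also logarithmic in $1/\eps$. This suggests our first question.
\begin{itemize}
\item \textbf{Q1:} Can the bound $m-1$ be lowered by a better method, for instance by choosing weights adaptively, without losing linear convergence?
\end{itemize}
We show that for $n+2\leq m\leq 2^{(n+1)/2}$ it cannot be lowered at all. For every $M\in[n,m-1)$, every algorithm needs a number of oracle calls that grows like a power of $1/\eps$. For instance, with six objectives in four variables, the bound $5$ costs $O(\log(1/\eps))$ calls, whereas the bound $4.99$ costs $\Omega(\eps^{-1/4})$ calls. The second question concerns the power.
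\begin{itemize}
\item \textbf{Q2:} How does the exponent of $1/\eps$ depend on the preset bound?
\end{itemize}
For $n\leq M<\min\{m,2^{(n+1)/2}\}-1$, Theorems \ref{thm:main} and \ref{thm:upper} place it between
\begin{equation}\label{eq:two}
\frac{n}{2048\,\log_2^2(2M/n)}\qquad\text{and}\qquad \frac{9n\log_2^2(n+1)}{2\log_2^2(M+1)}.
\end{equation}
These differ by a factor $O(\log^2n)$. When $M=O(n)$ both are of order $n$, as for exhaustive search on a grid. The last question concerns the restriction on the dimension.
\begin{itemize}
\item \textbf{Q3:} Is there a bound, independent of the number of objectives, that can be reached with linear convergence?
\end{itemize}
Every $M>2^n-1$ is such a bound, whatever the condition number (Theorem \ref{thm:upper}). Thus, when $m$ is large, existence needs only a bound linear in $n$, while linear convergence needs a bound $2^{\Theta(n)}$.

We know of no earlier oracle lower bound of this kind for a preset trade-off bound. Our proof is a reduction from the computation of Brouwer fixed points. Lower bounds for that problem go back to Hirsch, Papadimitriou and Vavasis \cite{hpv}, and we use the randomized bound of Chen and Teng \cite{ct}. The closest work in technique is that of Gao, Roghani, Rubinstein and Saberi \cite{grrs}, who showed that it is hard to find a place where even three colours of a Sperner colouring meet. Lemma \ref{lem:thin} is a statement of the same type. Its proof is different and uses the unique decoding argument for Reed--Solomon codes. Error correcting codes were used earlier in fixed point lower bounds by Rubinstein \cite{rub}.

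Section 2 fixes the problem class and collects the tools. Section 3 proves the lower bound and answers \textbf{Q1}. Section 4 proves the upper bounds needed for \textbf{Q2} and \textbf{Q3}. Section 5 records what remains open.

\section{Preliminaries and basic tools}
Let $I=\{1,\ldots,m\}$ with $m\geq2$, let $S^m$ be the unit simplex of $\R^m$, and let $e^i$ denote the $i$th unit vector. Unmarked norms are Euclidean or operator norms. We consider the problem
\[
\min_{x\in\R^n} f(x)=(f_1(x),\ldots,f_m(x)).
\]
Fix any $\kappa>1$. Let $\mathcal F$ be the class of all $f$ whose components are twice continuously differentiable and satisfy
\[
\kappa^{-1}\Id\preceq\nabla^2f_i(x)\preceq\kappa\,\Id\quad\text{for all }x,\qquad \|\nabla f_i(0)\|\leq1 .
\]
We use the solution concept of \cite{sddk,ksdd}, with the same tolerance in every objective.

\begin{defn}\label{def:G}
Let $M>0$, $\eps\geq0$ and $\bar x\in\R^n$, and put $a_j(x)=f_j(x)-f_j(\bar x)+\eps$. The point $\bar x$ is an $(M,\eps)$-Geoffrion proper solution if, whenever $a_i(x)<0$ for some $i$ and $x$, there is $j\in I$ with $a_j(x)>0$ and $-a_i(x)\leq Ma_j(x)$. The set of these points is denoted by $\mathcal G_{M,\eps}(f)$.
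\end{defn}
The $\eps$-Pareto optimality required in \cite{ksdd} follows from this condition. Note that repeating an objective does not change $\mathcal G_{M,\eps}(f)$.

An oracle call at $x$ returns the values and gradients of all objectives at $x$. Let $Q(\eps)$ be the least number of calls with which some randomized algorithm returns, for every $f\in\mathcal F$, a point of $\mathcal G_{M,\eps}(f)$ with probability at least $2/3$. Computation between calls is free. All estimates of $Q(\eps)$ refer to $\eps\to0$, and their implied constants may depend on $m,n,M$ and $\kappa$.

In Section 4 we shall meet vector fields that are not gradients, so we state the KKT type conditions in that generality.

\begin{defn}
A system of size $R$ and constant $\kappa$ is a family of maps $G_1,\ldots,G_m:\R^n\to\R^n$ such that $\|G_i(0)\|\leq R$ and, for all $x,x'$,
\[
\|G_i(x)-G_i(x')\|\leq\kappa\|x-x'\|,\qquad \langle G_i(x)-G_i(x'),x-x'\rangle\geq\kappa^{-1}\|x-x'\|^2 .
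\]
Let $G(x)$ be the matrix with columns $G_i(x)$. A point $x$ is $(\alpha,\rho)$-balanced if for every $i\in I$ there is $w\in S^m$ with $w_i\geq\alpha$ and $\|G(x)w\|\leq\rho$.
\end{defn}
The gradients of any $f\in\mathcal F$ form a system $\nabla f$ of size $1$. For $w\in S^m$, the map $x\mapsto G(x)w$ satisfies the same inequalities as the $G_i$. In particular,
\begin{equation}\label{eq:ball}
\|x\|\leq\kappa\,(R+\|G(x)w\|).
\end{equation}
Part (i) of the next result follows the proof of Theorem 4.4 in \cite{ksdd}.

\begin{prop}\label{prop:kkt}
Let $f\in\mathcal F$ and $\alpha=1/(M+1)$.
\begin{itemize}
\item[(i)] Every point of $\mathcal G_{M,\eps}(f)$ is $(\alpha,\sqrt{2\kappa\eps})$-balanced for $\nabla f$.
\item[(ii)] Every $(\alpha,\sqrt{2\eps/\kappa})$-balanced point of $\nabla f$ lies in $\mathcal G_{M,\eps}(f)$.
\end{itemize}
\end{prop}
\begin{pf}
For $w\in S^m$ and $g=\langle w,f\rangle$, the Hessian bounds give
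\begin{equation}\label{eq:pl}
\frac1{2\kappa}\|\nabla g(\bar x)\|^2\leq g(\bar x)-\min g\leq\frac\kappa2\|\nabla g(\bar x)\|^2 .
\end{equation}
(i) Let $\bar x\in\mathcal G_{M,\eps}(f)$ and fix $i$. The convex functions $a_i$ and $a_i+Ma_j$, $j\neq i$, are never all negative. By the theorem of the alternative \cite[Theorem 21.1]{roc}, some convex combination of them is nonnegative on $\R^n$. It has the form $a_i+M\sum_{j\neq i}\tau_ja_j$ with $\tau\in S^m$. After normalization we obtain $w\in S^m$ with $w_i\geq\alpha$ and $\sum_jw_ja_j\geq0$. Thus $\bar x$ is an $\eps$-minimizer of $\langle w,f\rangle$, and \eqref{eq:pl} applies.

(ii) Let $\bar x$ be the balanced point, suppose that $a_i(x)<0$, and let $w$ be the weight vector belonging to $i$. By \eqref{eq:pl}, $\sum_jw_ja_j(x)\geq0$. Hence $0<-w_ia_i(x)\leq(1-w_i)\max_{j\neq i}a_j(x)$, and $(1-w_i)/w_i\leq M$.
\end{pf}

Let $\sigma_1(x)\geq\cdots\geq\sigma_n(x)$ be the square roots of the eigenvalues of $G(x)G(x)^\top$, let $u_1,\ldots,u_n$ be corresponding orthonormal eigenvectors, and put $\sigma_{n+1}(x)=0$. For $w\in S^m$, the component of $G(x)w$ orthogonal to $u_1,\ldots,u_s$ has norm at most $\sigma_{s+1}(x)$.

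The following auxiliary lemma combines standard arguments. Its use of Helly's theorem is the classical proof of the Minkowski--Radon bound on the asymmetry of a convex body (see \cite{gru}).

\begin{lem}\label{lem:exist}
Let $G$ be a system on $\R^n$. Suppose that either $\beta_s=2^{-s}$ for all $s$, or $\beta_s=\beta$ for all $s$, where $0<\beta\leq1/(n+1)$. Then there is a point $x^*$ that is $(\beta_s,2\sigma_{s+1}(x^*))$-balanced for every $s=0,\ldots,n$.
\end{lem}
\begin{pf}
Put $K=G(x)S^m$ and $K_{i,s}=\{G(x)w:w\in S^m,\ w_i\geq\beta_s\}$. Let $\Phi(x)$ be the set of points of $K$ within distance $2\sigma_{s+1}(x)$ of $K_{i,s}$ for all $i$ and $s$. The map $\Phi$ has compact convex values and a closed graph. We show that $\Phi(x)\neq\emptyset$.

If $\beta_s=\beta$, any $n+1$ or fewer of the sets $K_{i,0}$ have a common point, obtained from equal weights on their indices. By Helly's theorem all of them have a common point, and it lies in $\Phi(x)$.

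If $\beta_s=2^{-s}$, put $K^0=K$. Let $K^s$ be the slice of $K^{s-1}$ on which $\langle u_s,\cdot\rangle$ equals the midpoint of its range over $K^{s-1}$. For each $a\in K^{s-1}$ there is $b\in K^{s-1}$ with $(a+b)/2\in K^s$. By induction, $K^s$ meets $K_{i,s}$ for every $i$. Since $K^s$ has diameter at most $2\sigma_{s+1}(x)$, the single point of $K^n$ lies in $\Phi(x)$.

Each map $x\mapsto x-\kappa^{-3}G(x)w$, $w\in S^m$, has Lipschitz constant at most $\sqrt{1-\kappa^{-4}}$ and moves the origin by at most $R$. Hence $x\mapsto x-\kappa^{-3}\Phi(x)$ maps a large ball into itself. Kakutani's theorem gives $x^*$ with $0\in\Phi(x^*)$, which is the assertion.
\end{pf}

\begin{remark}\label{rem:exist}\rm
Take $\beta=1/(n+1)$ and $s=n$. By Proposition \ref{prop:kkt}, $\mathcal G_{M,\eps}(f)\neq\emptyset$ for all $f\in\mathcal F$, $M\geq n$ and $\eps\geq0$. So the lower bounds below concern problems that always have a solution.
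\end{remark}

Finally we recall the fixed point problem. A \emph{discrete Brouwer function} is a map $\phi:\{0,\ldots,N\}^k\to\{0,\pm e^1,\ldots,\pm e^k\}$ such that $v+\phi(v)$ always lies in the grid, and $\|\phi(v)-\phi(v')\|_\infty\leq1$ whenever $\|v-v'\|_\infty\leq1$. Every such function has a zero (see \cite{ct}).

\begin{thm}[Theorem 2.2 of \cite{ct}]\label{thm:ct}
For every $k\geq2$ there is $c_k>0$ such that, for all large $N$, any randomized algorithm that finds a zero of every discrete Brouwer function on $\{0,\ldots,N\}^k$ makes an expected number of at least $c_kN^{k-1}$ evaluations on some such function.
\end{thm}

Let $\bar\phi$ be the multilinear interpolation of $\phi$ on the unit cells of the grid, and put $F(a)=a+\bar\phi(Na)/N$. Then $F$ maps $[0,1]^k$ into itself, with a Lipschitz constant bounded in terms of $k$ alone. We call $a$ \emph{revealing} if $\|F(a)-a\|_1<1/N$. No two vertices of a cell carry opposite unit vectors, so $\|\bar\phi\|_1=1$ on every cell whose vertices include no zero of $\phi$. Therefore a revealing point yields a zero of $\phi$ after $2^k$ evaluations.

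\section{Lower bounds for trade-offs below $m-1$}
The answer to \textbf{Q1} comes from the following theorem. Its parameters will be chosen in Theorem \ref{thm:main}.

\begin{thm}\label{thm:lower}
Let $k\geq2$ and $h\geq1$ be integers, let $d=\lfloor3k/2\rfloor-1$, and let $r$ be an integer with $2\leq r\leq2d$. If
\[
r-1+dh\leq n\leq M<\min\{m,r2^h\}-1,
\]
then $Q(\eps)=\Omega(\eps^{-(k-1)/(4h)})$ for every $\kappa>1$. The hard instances are $C^\infty$, and the bound remains valid if the oracle returns the derivatives of all orders.
\end{thm}

The idea is to make the coordinates of a Pareto point record information about its multiplier vectors $w$. We divide the objectives into $r$ groups. The first block of coordinates records the weight of each group, and some group has at most its proportional share. The next block, on a much smaller scale, records how the weight of that group is divided between its two halves. After $h$ rounds we reach one objective whose weight is at most about $1/m$ in every multiplier vector. By Proposition \ref{prop:kkt}, the point is then not a solution.

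The group must be chosen continuously, so near a tie several groups must be followed at once, and a block of $d$ coordinates can follow only $d$ of them. By Remark \ref{rem:exist}, larger ties cannot be avoided everywhere. We arrange instead that every such tie reveals a zero of $\phi$.

Since objectives may be repeated, we replace $m$ by $\min\{m,r2^h\}$ in the proof. Thus $r\leq m\leq r2^h$ and $M<m-1$. Fix a discrete Brouwer function $\phi$ on $\{0,\ldots,N\}^k$ and the associated map $F$. In this section $C$ denotes constants that depend only on $m,n,M,k,h,r$. For a finite set $J$ with $|J|\leq m$, fix distinct numbers $t_u\in[0,1]$, $u\in J$, and put
\[
\Sigma_D=\{q\in[0,1]^J:\ \max_uq_u=1,\ |\supp q|\leq D\}.
\]
The first lemma shrinks the support of a vector, except at revealing points.

\begin{lem}\label{lem:thin}
Let $1\leq D\leq2d$ and $D'=\lfloor(D+k)/2\rfloor$. There are a $C$-Lipschitz map $\pi:\R^J\to[0,1]^k$, independent of $N$ and $\phi$, and a $CN$-Lipschitz map $T:\R^J\to[0,1]^J$ with the following properties.
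\begin{itemize}
\item[(i)] $T(q)$ is determined by $N$, $q$ and $F(\pi(q))$, and its largest entry is $1$.
\item[(ii)] If $q\in\Sigma_D$, then $\supp T(q)\subseteq\supp q$.
\item[(iii)] If $q\in\Sigma_D$ and $\pi(q)$ is not revealing, then $T(q)\in\Sigma_{D'}$.
\end{itemize}
\end{lem}
\begin{pf}
For $a\in[0,1]^k$ put $P_a(t)=\frac1{4k}\sum_{j=1}^ka_jt^j$, so that $0\leq P_a(t_u)\leq1/4$. Call a pair $(q,a)\in\R^J\times[0,1]^k$ \emph{tied} if $|\supp q|\leq D$ and there is a set $S$ of $D'+1$ indices on which $q_u\geq1/2$ and $q_u+P_a(t_u)$ is constant. We claim that any two tied pairs satisfy
\begin{equation}\label{eq:tied}
\|a-a'\|\leq C\|q-q'\|.
\end{equation}
This is clear if $\|q-q'\|\geq1/2$. Otherwise both sets $S$ and $S'$ lie in $\supp q$, so
\[
|S\cap S'|\geq2(D'+1)-D\geq k+1.
\]
Let $c$ and $c'$ be the two constant values. The polynomial $P_a-P_{a'}-c+c'$ has degree at most $k$ and equals $q'_u-q_u$ at $t_u$ for $u\in S\cap S'$. Lagrange interpolation bounds its coefficients and gives \eqref{eq:tied}.

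Thus, on tied pairs, $a$ is a Lipschitz function of $q$. Extend each coordinate to $\R^J$ by McShane's theorem \cite{mcs}, and project onto the cube. This gives a $C$-Lipschitz map $\pi$ with $\pi(q)=a$ for every tied pair. If there is no tied pair, take $\pi=0$.

Choose a constant $C_0\geq4$ larger than the Lipschitz constant of $\pi$ from $\|\cdot\|_\infty$ to $\|\cdot\|_1$, and let $L=C_0N$. Given $q$, put
\[
a=F(\pi(q)),\qquad g_u=q_u+P_a(t_u),\qquad c=\max_ug_u-\frac1L,\qquad T(q)_u=L\max\{0,g_u-c\}.
\]
Then $T$ is $CN$-Lipschitz and satisfies (i). If $q\in\Sigma_D$, then $c\geq3/4$. So $T(q)_u>0$ implies $q_u>c-P_a(t_u)\geq1/2$, which proves (ii).

Suppose that $q\in\Sigma_D$ and $|\supp T(q)|>D'$. Define $q'$ by $q'_u=c-P_a(t_u)$ on $\supp T(q)$ and $q'_u=q_u$ elsewhere. Then $(q',a)$ is tied and $\|q-q'\|_\infty\leq1/L$. Hence $F(\pi(q))=a=\pi(q')$, and
\[
\|F(\pi(q))-\pi(q)\|_1=\|\pi(q')-\pi(q)\|_1<C_0/L=1/N .
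\]
So $\pi(q)$ is revealing. This proves (iii).
\end{pf}

The second lemma allows $d$ coordinates to carry information about any $d$ groups. Put $V_u=(1,t_u,\ldots,t_u^{d-1})\in\R^d$.

\begin{lem}\label{lem:decode}
There is a $C$-Lipschitz map $\Psi:\R^J\times\R^d\to\R^J$ such that $\Psi(p,\sum_uz_uV_u)=z$ whenever $p\in\Sigma_d$ and $|z_u|\leq2p_u$ for all $u$.
\end{lem}
\begin{pf}
Let $(p,z)$ and $(p',z')$ be two such pairs, with sums $y$ and $y'$. For $u\notin\supp p$ we have $|z_u-z'_u|=|z'_u|\leq2|p_u-p'_u|$. Therefore
\[
\Bigl\|\sum_{u\in\supp p}(z_u-z'_u)V_u\Bigr\|\leq\|y-y'\|+C\|p-p'\|.
\]
Any $d$ or fewer of the $V_u$ are linearly independent, so $\|z-z'\|\leq C(\|y-y'\|+\|p-p'\|)$. Thus $z$ is a Lipschitz function of $(p,y)$, and we extend it as before.
\end{pf}

We now set up the groups. Let $\mathcal P_0$ be a partition of $I$ into $r$ non-empty groups of size at most $2^h$. Obtain $\mathcal P_\ell$ from $\mathcal P_{\ell-1}$ by splitting every group $u$ with $|u|>1$ into two children $u^+$ and $u^-$ whose sizes differ by at most one. A singleton is its own only child. Then $\mathcal P_h$ consists of singletons. For $w\in S^m$ put
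\[
\Delta_u(w)=\sum_{i\in u}\Bigl(w_i-\frac1m\Bigr),\qquad s_u(w)=\Delta_{u^+}(w)-\Delta_{u^-}(w),\qquad \delta=\frac1{M+1}-\frac1m>0,
\]
with $s_u=0$ for singletons. We have $|s_u|\leq2$ and $\Delta_{u^\pm}=(\Delta_u\pm s_u)/2$.

Let $\theta\in(0,1)$ be a small number to be fixed later. The constants $C$ do not depend on it. For $x\in\R^n$, let $x_0\in\R^{r-1}$ and $x_1,\ldots,x_h\in\R^d$ be disjoint blocks of its coordinates, and put
\[
\eta_\ell=\theta\,(\theta/N)^{2\ell},\qquad y_\ell=x_\ell/\eta_\ell\qquad(\ell=0,\ldots,h).
\]
Write $[t]=\min\{1,\max\{0,t\}\}$. We define vectors $q^\ell(x)\in[0,1]^{\mathcal P_\ell}$ whose supports are the groups being followed. Let $z^0\in\R^{\mathcal P_0}$ be $y_0$ completed by a last entry that makes the sum of the entries zero, and put
\[
q^0_u=[1-2z^0_u/\delta].
\]
For $\ell=1,\ldots,h$, take $J=\mathcal P_{\ell-1}$. Let $(\pi,T)$ and $(\pi',T')$ be given by Lemma \ref{lem:thin} with $D=2d$ and $D=d+\lfloor k/2\rfloor$, respectively. Put
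\begin{equation}\label{eq:rec}
p^\ell=T'(T(q^{\ell-1})),\qquad z^\ell=\Psi(p^\ell,y_\ell),\qquad q^\ell_{u^\pm}=[\,2p^\ell_u-1\mp2z^\ell_u/\delta\,],
\end{equation}
and $q^\ell_u=p^\ell_u$ if $u\in\mathcal P_{\ell-1}$ is a singleton. In round $\ell$ the map $F$ is evaluated only at $\pi(q^{\ell-1})$ and $\pi'(T(q^{\ell-1}))$. We call these $2h$ points the \emph{test points} of $x$.

Finally, let $b_0(x,w)$ be the vector of the first $r-1$ numbers $\Delta_u(w)$, $u\in\mathcal P_0$, and let
\[
b_\ell(x,w)=\sum_{u\in\mathcal P_{\ell-1}}p^\ell_u(x)\,s_u(w)\,V_u\qquad(\ell=1,\ldots,h).
\]
Each $b_\ell$ is affine in $w$ and depends on $x$ only through $x_0,\ldots,x_{\ell-1}$.

\begin{lem}\label{lem:light}
There is $\tau>0$, independent of $N$, $\phi$ and $\theta$, with the following property. If no test point of $x$ is revealing, then there is $i\in I$ such that $w_i<1/(M+1)$ for every $w\in S^m$ satisfying
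\begin{equation}\label{eq:cons}
\|y_\ell-b_\ell(x,w)\|\leq\tau\qquad(\ell=0,\ldots,h).
\end{equation}
\end{lem}
\begin{pf}
Every $q^\ell$ has largest entry $1$. For $\ell=0$ this holds because some $z^0_u\leq0$. For $\ell\geq1$, some $p^\ell_u$ equals $1$, and then $q^\ell$ equals $1$ at a child of $u$. Choose $i$ with $q^h_{\{i\}}=1$. This choice does not involve $w$.

Let $w$ satisfy \eqref{eq:cons}. We show by induction that, for a small enough constant $\tau$,
\begin{equation}\label{eq:inv}
q^\ell\in\Sigma_{2d}\qquad\text{and}\qquad\Delta_u(w)<\delta\ \text{ for all }u\in\supp q^\ell .
\end{equation}
For $\ell=h$ and $u=\{i\}$, this is the assertion.

For $\ell=0$ we have $r\leq2d$ and $|z^0_u-\Delta_u(w)|\leq C\tau\leq\delta/2$. If $q^0_u>0$, then $z^0_u<\delta/2$, so $\Delta_u(w)<\delta$.

Assume \eqref{eq:inv} for $\ell-1$. By Lemma \ref{lem:thin}, the support of $T(q^{\ell-1})$ has at most $d+\lfloor k/2\rfloor$ elements. By the same lemma, the support of $p^\ell$ has at most
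\[
\Bigl\lfloor\frac{d+\lfloor k/2\rfloor+k}2\Bigr\rfloor=\Bigl\lfloor\frac{2d+1}2\Bigr\rfloor=d
\]
elements, and it is contained in $\supp q^{\ell-1}$. Lemma \ref{lem:decode} and \eqref{eq:cons} now give
\[
|z^\ell_u-p^\ell_us_u(w)|\leq C\tau\leq\delta/2 .
\]
If $q^\ell_{u^\pm}>0$, then $\pm z^\ell_u<\delta p^\ell_u-\delta/2$, and hence $\pm p^\ell_us_u(w)<\delta p^\ell_u$. This strict inequality forces $p^\ell_u>0$ and $\pm s_u(w)<\delta$. Consequently $\Delta_u(w)<\delta$, and $\Delta_{u^\pm}(w)=(\Delta_u(w)\pm s_u(w))/2<\delta$. For a singleton $u\in\mathcal P_{\ell-1}$, the inequality $q^\ell_u>0$ gives $p^\ell_u>0$ and $\Delta_u(w)<\delta$ directly. In both cases, every element of $\supp q^\ell$ is a child of an element of $\supp p^\ell$. So $q^\ell\in\Sigma_{2d}$.
\end{pf}

It remains to turn \eqref{eq:cons} into the stationarity condition of a strongly convex problem. This is where the scales $\eta_\ell$ are used.

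\begin{lem}\label{lem:real}
If $\theta$ is small enough, independently of $N$ and $\phi$, there is a $C^\infty$ function $f\in\mathcal F$ with the following properties.
\begin{itemize}
\item[(i)] If $w\in S^m$ and $\|\sum_iw_i\nabla f_i(x)\|\leq\theta\eta_h$, then \eqref{eq:cons} holds.
\item[(ii)] For every $x$, the restriction of $f$ to a neighbourhood of $x$ can be determined with at most $C$ evaluations of $\phi$.
\end{itemize}
\end{lem}
\begin{pf}
All Lipschitz constants are taken with respect to $x$. We have $\Lip q^0\leq C/\eta_0$, and \eqref{eq:rec} gives
\[
\Lip p^\ell\leq CN^2\Lip q^{\ell-1},\qquad \Lip q^\ell\leq C(\Lip p^\ell+1/\eta_\ell).
\]
Since $N^2/\eta_{\ell-1}=\theta^2/\eta_\ell$, induction yields
\begin{equation}\label{eq:lip}
\Lip q^\ell\leq C/\eta_\ell,\qquad\Lip p^\ell\leq C\theta^2/\eta_\ell .
\end{equation}
So $x\mapsto\eta_\ell b_\ell(x,e^i)$ is bounded by $C\eta_\ell$ and is $C\theta^2$-Lipschitz. Let $B_{\ell,i}$ be its convolution with a standard mollifier of radius $\eta_\ell$. Then $B_{\ell,i}$ is smooth, depends only on $x_0,\ldots,x_{\ell-1}$, and satisfies
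\begin{gather}
\|B_{\ell,i}(x)-\eta_\ell b_\ell(x,e^i)\|\leq C\theta^2\eta_\ell,\label{eq:moll}\\
\|B_{\ell,i}\|\leq C\eta_\ell,\qquad\|DB_{\ell,i}\|\leq C\theta^2,\qquad\|D^2B_{\ell,i}\|\leq C\theta^2/\eta_\ell.\nonumber
\end{gather}
Fix a smooth, compactly supported $\chi:\R\to\R$ with $\chi(t)=t$ on $[-1,1]$. Put $\chi_\ell(x_\ell)=(\eta_\ell/\theta)\,\chi(\theta x_\ell/\eta_\ell)$, where $\chi$ acts on each coordinate. Then
\[
\|\chi_\ell\|\leq C\eta_\ell/\theta,\qquad\|D\chi_\ell\|\leq C,\qquad\|D^2\chi_\ell\|\leq C\theta/\eta_\ell .
\]
The objectives are
\begin{equation}\label{eq:f}
f_i(x)=\frac12\|x\|^2-\sum_{\ell=0}^h\langle\chi_\ell(x_\ell),B_{\ell,i}(x)\rangle,\qquad i\in I .
\end{equation}
By the product rule,
\[
\|\nabla^2f_i-\Id\|\leq C\sum_{\ell=0}^h\Bigl(\frac\theta{\eta_\ell}\,\eta_\ell+\theta^2+\frac{\eta_\ell}\theta\,\frac{\theta^2}{\eta_\ell}\Bigr)\leq C\theta .
\]
The map $B_{j,i}$ depends on $x_\ell$ only if $j>\ell$. Hence
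\begin{equation}\label{eq:grad}
\bigl\|\nabla_{x_\ell}f_i(x)-x_\ell+D\chi_\ell(x_\ell)B_{\ell,i}(x)\bigr\|\leq\sum_{j>\ell}C\theta^2\,\frac{\eta_j}\theta\leq C\theta\eta_\ell .
\end{equation}
In particular $\|\nabla f_i(0)\|\leq C\eta_0=C\theta$. So $f\in\mathcal F$ when $\theta$ is small.

(i) Average \eqref{eq:grad} with the weights $w_i$. This first gives $\|x_\ell\|\leq C\eta_\ell<\eta_\ell/\theta$, so that $D\chi_\ell(x_\ell)=\Id$. It then gives $\|x_\ell-\sum_iw_iB_{\ell,i}(x)\|\leq C\theta\eta_\ell$. Since $b_\ell$ is affine in $w$, \eqref{eq:moll} yields $\|y_\ell-b_\ell(x,w)\|\leq C\theta\leq\tau$.

(ii) On the ball of radius $\eta_h$ around $x$, the map $B_{\ell,i}$ is determined by the values of $p^\ell$ on the ball of radius $2\eta_\ell$ around $x$. These values involve $F$ only at the test points of rounds $j\leq\ell$. By \eqref{eq:lip}, the test points of round $j$ are $(CN/\eta_{j-1})$-Lipschitz. On the latter ball they therefore move by at most $CN\eta_\ell/\eta_{j-1}\leq C/N$. It suffices to compute the test points $a$ of $x$, one after another, and to evaluate $\phi$ at all grid points within distance $C$ of the points $Na$.
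\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:lower}]
Fix $\theta$ as in Lemma \ref{lem:real}. For small $\eps$, let $N$ be the largest integer with
\[
\sqrt{2\kappa\eps}\leq\theta\eta_h=\theta^{2h+2}N^{-2h}.
\]
Then $N=\Theta(\eps^{-1/(4h)})$. Given $\phi$, let $f$ be the function \eqref{eq:f}, and let $x\in\mathcal G_{M,\eps}(f)$. By Proposition \ref{prop:kkt}(i) and Lemma \ref{lem:real}(i), for every $i$ some $w\in S^m$ with $w_i\geq1/(M+1)$ satisfies \eqref{eq:cons}. By Lemma \ref{lem:light}, a test point of $x$ is revealing. So $x$ yields a zero of $\phi$ after at most $C$ further evaluations.

By Lemma \ref{lem:real}(ii), each oracle call for $f$, including derivatives of all orders, can be answered with at most $C$ evaluations of $\phi$. An algorithm with $Q(\eps)$ calls therefore finds a zero of $\phi$ with probability at least $2/3$, using at most $C(Q(\eps)+1)$ evaluations. A zero can be recognized, so we repeat the algorithm until it succeeds. The expected number of runs is at most $3/2$. Theorem \ref{thm:ct} gives $Q(\eps)=\Omega(N^{k-1})$.
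\end{pf}

We now choose the parameters. Put $\nu_n=2^{(n+1)/2}$ for odd $n$ and $\nu_n=3\cdot2^{n/2-1}$ for even $n$. Note that $\nu_n\geq2^{(n+1)/2}$ in both cases.

\begin{thm}\label{thm:main}
If $n\leq M<\min\{m,\nu_n\}-1$, then for every $\kappa>1$,
\[
Q(\eps)=\Omega(\eps^{-\gamma}),\qquad\text{where }\ \gamma=\frac n{2048\,\log_2^2(2M/n)} .
\]
\end{thm}
\begin{pf}
Since $\nu_n=n+1$ for $n\leq3$, the hypothesis forces $n\geq4$. Apply Theorem \ref{thm:lower} with $k=d=2$, taking $(r,h)=(2,(n-1)/2)$ for odd $n$ and $(r,h)=(3,(n-2)/2)$ for even $n$. Then $r2^h=\nu_n$, and the exponent is at least $1/(2n)$. Put $\lambda=\log_2(2M/n)\geq1$. If $n\leq32\lambda$, then $1/(2n)\geq\gamma$ and we are done.

Otherwise take $h=\lceil7\lambda\rceil\leq8\lambda$, $k=\lfloor n/(2h)\rfloor$ and $r=2d$. Then $k\geq2$, $k\geq n/(3h)$ and $k\leq d\leq3k/2$. Since $h\geq7$, we have $h+2\leq4h/3$ and $2^{h/2}>3h/2$. Therefore
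\[
r-1+dh<d(h+2)\leq2kh\leq n,\qquad r2^h\geq\frac{2n}{3h}\,2^h>n2^{h/2}\geq2M\geq M+1 .
\]
Theorem \ref{thm:lower} applies, with exponent $(k-1)/(4h)\geq k/(8h)\geq n/(24h^2)\geq\gamma$.
\end{pf}

\begin{example}\rm
Let $n=4$ and $m=6$. Every $f\in\mathcal F$ has a proper solution with bound $4$. Gradient descent on $f_1+\cdots+f_6$ reaches the bound $M=5$ with $O(\log(1/\eps))$ calls. For every $M\in[4,5)$, Theorem \ref{thm:lower} with $k=2$, $r=3$ and $h=1$ gives $Q(\eps)=\Omega(\eps^{-1/4})$. Similarly, for $n=19$ and $m=1024$ the bound $19$ is always attained, but no bound in $[19,1023)$ can be guaranteed with linear convergence.
\end{example}

\begin{remark}\rm
Gradient descent solves a weighted sum problem to an accuracy polynomial in $\eps$ with $O(\log(1/\eps))$ calls. Hence, in the range of Theorem \ref{thm:main}, a method that accesses $f$ through such subproblems must solve $\Omega(\eps^{-\gamma}/\log(1/\eps))$ of them, however it adapts the weights.
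\end{remark}

\section{Upper bounds and linear convergence}
We now show that neither the exponent nor the range of $M$ in Theorem \ref{thm:main} can be improved by much. This completes the answers to \textbf{Q2} and \textbf{Q3}.

\begin{thm}\label{thm:upper}
For every $\kappa>1$, the following bounds are attained by deterministic algorithms that use only gradients.
\begin{itemize}
\item[(a)] If $M\geq m-1$ or $M>2^n-1$, then $Q(\eps)=O(\log(1/\eps))$.
\item[(b)] If $M\geq n$, then $Q(\eps)=O(\eps^{-9n/(2\mu^2)})$, where $\mu=\log(M+1)/\log(n+1)$.
\end{itemize}
\end{thm}

The algorithm refines a grid around the point $x^*$ of Lemma \ref{lem:exist}. As long as $G(x)$ is close to a matrix of small rank, few grid points survive. When a point of larger rank is found, we fix several coordinates and continue in a lower dimension. In the three lemmas below, $G$ is a system of size $R$ and constant $\kappa$ on $\R^n$. Constants never depend on $G$, $R$, $\rho$ or $\xi$.

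\begin{lem}\label{lem:count}
Fix $\Lambda>0$ and $1\leq r\leq n+1$, and let $0<\rho\leq R$. There are $O((R/\rho)^{r-1})$ points $x\in\rho\Z^n$ such that $\sigma_r(x)\leq\Lambda\rho$ and $\|G(x)w\|\leq\Lambda\rho$ for some $w\in S^m$.
\end{lem}
\begin{pf}
For such a point $x$, let $P_x$ be the orthogonal projector onto the span of $u_1,\ldots,u_{r-1}$. The projectors of rank $r-1$ form a compact set. So the points fall into $O(1)$ classes, each with a fixed projector $P$ of rank $r-1$ such that $\|P_x-P\|\leq1/(2\kappa^2)$ throughout the class.

Let $x,x'$ lie in one class and satisfy $\|P(x-x')\|\leq\rho$. Let $w$ be a weight vector belonging to $x'$, and put $g=G(x)w-G(x')w$ and $t=\|x-x'\|$. Then $\|g\|\leq\kappa t$ and $\|(\Id-P_x)g\|\leq2\Lambda\rho$. Hence
\[
\frac{t^2}\kappa\leq\langle g,x-x'\rangle\leq\kappa t\Bigl(\rho+\frac t{2\kappa^2}\Bigr)+2\Lambda\rho t,
\]
so $t\leq2\kappa(\kappa+2\Lambda)\rho$. By \eqref{eq:ball}, all the points lie in a ball of radius $O(R)$. Its image under $P$ is covered by $O((R/\rho)^{r-1})$ sets of diameter at most $\rho$. By the bound on $t$, each of these sets receives $O(1)$ points of the class.
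\end{pf}

The next lemma removes the directions in which the residual can be corrected by a small change of weights.

\begin{lem}\label{lem:reduce}
Fix $0<\theta\leq1/2$ and $0<\beta\leq1$, and let $\Gamma$ be a sufficiently large constant. Suppose that $\bar x$ is $(\beta,\rho)$-balanced and that $\sigma_s(\bar x)\geq\Gamma\rho>0$, where $1\leq s\leq n$. Then there is a system $G'$ of size $\rho$ and constant $2\kappa$ on a subspace of dimension $n-s$ with the following properties.
\begin{itemize}
\item[(i)] Once $G(\bar x)$ is known, an evaluation of $G'$ needs at most two evaluations of $G$.
\item[(ii)] From an $(\alpha,\zeta)$-balanced point of $G'$ one obtains, with no further evaluation, a $((1-\theta)^3\alpha\beta,\,2\zeta)$-balanced point of $G$.
\end{itemize}
\end{lem}
\begin{pf}
Here $C$ denotes constants independent of $\Gamma$. Let $w^1,\ldots,w^m$ be weight vectors showing that $\bar x$ is balanced, and put $v^i=(1-\theta)w^i+\frac\theta m\sum_jw^j$. Then
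\[
v^i\in S^m,\qquad v^i_i\geq(1-\theta)\beta,\qquad v^i_j\geq\theta\beta/m\ \text{ for all }j,\qquad\|G(\bar x)v^i\|\leq\rho .
\]
Let the columns of $U$ and $W$ be the first $s$ left and right singular vectors of $G(\bar x)$. Put $P=\Id-UU^\top$, let $E$ be the range of $P$, and let $B=\{z\in E:\|z\|\leq4\kappa\rho\}$. For $z\in B$ put
\[
H(z)=U^\top G(\bar x+z)W,\qquad c^i(z)=-WH(z)^{-1}U^\top G(\bar x+z)v^i .
\]
The matrix $H(0)$ is diagonal with entries at least $\Gamma\rho$, and $H$ is $C$-Lipschitz. For large $\Gamma$ it follows that, on $B$, the inverse exists, $\|H^{-1}\|\leq2/(\Gamma\rho)$ and $\Lip H^{-1}\leq C/(\Gamma\rho)^2$. Also $\|G(\bar x+z)v^i\|\leq C\rho$ on $B$. Therefore
\begin{equation}\label{eq:c}
\|c^i\|\leq\frac C\Gamma,\qquad\Lip c^i\leq\frac C{\Gamma\rho},\qquad U^\top G(\bar x+z)(v^i+c^i(z))=0 .
\end{equation}
Since $PG(\bar x)W=0$, we can write
\[
\omega_i(z):=PG(\bar x+z)c^i(z)=P\bigl(G(\bar x+z)-G(\bar x)\bigr)c^i(z).
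\]
Thus $\omega_i(0)=0$ and $\Lip\omega_i\leq C/\Gamma\leq1/(2\kappa)$. Extend $\omega_i$ to $E$ by composing it with the nearest point map onto $B$. Then
\[
G'_i(z)=PG(\bar x+z)v^i+\omega_i(z)
\]
defines a system on $E$ of size $\rho$ and constant $2\kappa$, and (i) holds.

Let $z$ be $(\alpha,\zeta)$-balanced for $G'$. If $\zeta>\rho$, the point $\bar x$ satisfies (ii). Otherwise \eqref{eq:ball}, applied to $G'$, gives $z\in B$. By \eqref{eq:c}, we then have $G'_j(z)=G(\bar x+z)(v^j+c^j(z))$ for all $j$. For large $\Gamma$, also $|c^j(z)|\leq\theta v^j$ in every coordinate.

Given $i$, take $\lambda\in S^m$ with $\lambda_i\geq\alpha$ and $\|G'(z)\lambda\|\leq\zeta$. The vector $\tilde w=\sum_j\lambda_j(v^j+c^j(z))$ is nonnegative, and its entries have a sum in $[1-\theta,1+\theta]$. Moreover $\tilde w_i\geq(1-\theta)^2\alpha\beta$ and $\|G(\bar x+z)\tilde w\|\leq\zeta$. Normalizing $\tilde w$ shows that $\bar x+z$ satisfies (ii).
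\end{pf}

\begin{lem}\label{lem:search}
Let $(\beta_s)$ be as in Lemma \ref{lem:exist}, let $1\leq r\leq n+1$, and let $\Gamma\geq1$ be a sufficiently large constant. Given $0<\xi\leq R$, one can find with $O((R/\xi)^{r-1}+\log(2R/\xi))$ evaluations of $G$ a point $\bar x$ of one of the following types.
\begin{itemize}
\item[(I)] For some $s\in\{r,\ldots,n\}$ and $0<\rho'\leq R$, the point $\bar x$ is $(\beta_s,\rho')$-balanced and $\sigma_s(\bar x)\geq\Gamma\rho'$.
\item[(II)] The point $\bar x$ is $(\beta_{r-1},\xi)$-balanced.
\end{itemize}
\end{lem}
\begin{pf}
Put $A=3\kappa\sqrt{mn}$ and $\Lambda=A(3\Gamma)^n$. Call $x\in\rho\Z^n$ \emph{$\rho$-admissible} if it is $(\beta_s,2\sigma_{s+1}(x)+A\rho)$-balanced for all $s=0,\ldots,n$. This can be decided from $G(x)$. Each $\sigma_s$ is $\kappa\sqrt m$-Lipschitz, so every point of $\rho\Z^n$ within $\sqrt n\rho$ of the point $x^*$ of Lemma \ref{lem:exist} is $\rho$-admissible. By \eqref{eq:ball}, $\|x^*\|\leq\kappa R$.

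Let $Y_R$ be the set of $R$-admissible points of norm at most $(\kappa+\sqrt n)R$. Given $Y_\rho$, let $Y_{\rho/2}$ be the set of $(\rho/2)$-admissible points within $2\sqrt n\rho$ of $Y_\rho$. By induction, every $Y_\rho$ contains a point within $\sqrt n\rho$ of $x^*$, so it is non-empty. Computing $Y_R$ takes $O(1)$ evaluations, and computing $Y_{\rho/2}$ takes $O(|Y_\rho|)$. We inspect each $Y_\rho$ before refining it.

Suppose that some $\bar x\in Y_\rho$ has $\sigma_r(\bar x)>\Lambda\rho$. Let $s\leq n$ be the largest index with $\sigma_s(\bar x)>A(3\Gamma)^{n+1-s}\rho$. Then $s\geq r$, and
\[
\rho':=2\sigma_{s+1}(\bar x)+A\rho\leq3A(3\Gamma)^{n-s}\rho<\sigma_s(\bar x)/\Gamma .
\]
By \eqref{eq:ball}, $\|\bar x\|\leq\kappa(1+A)R$. So $\sigma_s(\bar x)\leq CR$ with $C$ independent of $\Gamma$, and $\rho'\leq R$ if $\Gamma\geq C$. We stop with a point of type (I).

Otherwise $|Y_\rho|=O((R/\rho)^{r-1})$ by Lemma \ref{lem:count}, and every point of $Y_\rho$ is $(\beta_{r-1},3\Lambda\rho)$-balanced. If $3\Lambda\rho\leq\xi$, we stop with a point of type (II). If not, we refine. Summing the costs over $\rho=R,R/2,\ldots$ gives the stated bound.
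\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:upper}]
By Proposition \ref{prop:kkt}(ii), it suffices to find a $(1/(M+1),\sqrt{2\eps/\kappa})$-balanced point of $\nabla f$. For $M\geq m-1$, gradient descent on $\frac1m\sum_if_i$ does this with $O(\log(1/\eps))$ calls. This is the case covered by \cite[Theorem 4.2]{ksdd}.

For the other cases, fix integers $r,h\geq1$, a small $\theta>0$, and a sequence $(\beta_s)$ as in Lemma \ref{lem:exist}. The same sequence is then allowed in every dimension below $n$. Put $\zeta=2^{-n}\sqrt{2\eps/\kappa}$, which we may assume to be less than $1$. Start with the system $\nabla f$ and $R=1$. While the current system has dimension $n'\geq1$ and size $R>\zeta$, apply Lemma \ref{lem:search} with $\xi=R\zeta^{1/h}$ and with $\min\{r,n'+1\}$ in place of $r$.
\begin{itemize}
\item After a point of type (I), pass to the system of Lemma \ref{lem:reduce}, with $\beta=\beta_s$ and $\rho=\rho'$. The dimension falls by $s\geq r$, and the size does not increase.
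\item After a point of type (II), with weight vectors $w^i$, pass to $G'_i(z)=G(\bar x+z)w^i$. This system has size $\xi$ and the same constant. If $z$ is $(\alpha,\zeta')$-balanced for $G'$, then $\bar x+z$ is $(\alpha\beta_{r-1},\zeta')$-balanced for $G$.
\end{itemize}
There are at most $n/r$ steps of type (I) and at most $h$ steps of type (II). All the systems have constant at most $2^n\kappa$, so one $\Gamma$ serves throughout. Each of their evaluations costs at most $2^n$ oracle calls. The total number of calls is therefore
\begin{equation}\label{eq:cost}
O\bigl(\zeta^{-(r-1)/h}+\log(1/\zeta)\bigr).
\end{equation}
The last system has dimension $0$ or size at most $\zeta$, so its origin is $(1,\zeta)$-balanced. Going back through the steps, we obtain an $(\alpha,2^n\zeta)$-balanced point of $\nabla f$. Here $\alpha$ is the product of a factor $(1-\theta)^3\beta_s$ for each step of type (I) and a factor $\beta_{r-1}$ for each step of type (II). It remains to ensure that $\alpha\geq1/(M+1)$.

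(a) Let $M>2^n-1$. Take $\beta_s=2^{-s}$ and $r=h=1$. The values of $s$ in the steps of type (I) add up to at most $n$, and $\beta_0=1$. Hence $\alpha\geq(1-\theta)^{3n}2^{-n}\geq1/(M+1)$ for small $\theta$. The cost \eqref{eq:cost} is $O(\log(1/\eps))$.

(b) Take $\beta_s=1/(n+1)$. Let $h=1$ if $\mu\leq3$, and otherwise let $h$ be the largest integer with $2h-1<\mu$. In both cases $h\geq\mu/3$. Take $r=\lfloor n/h\rfloor+1>n/h$. Then there are at most $h-1$ steps of type (I), so
\[
\alpha\geq(1-\theta)^{3(h-1)}(n+1)^{-(2h-1)}.
\]
For $h=1$ this is $1/(n+1)\geq1/(M+1)$. For $h>1$ it is at least $1/(M+1)$ when $\theta$ is small, because $2h-1<\mu$. The cost \eqref{eq:cost} is $O(\eps^{-n/(2h^2)})=O(\eps^{-9n/(2\mu^2)})$.
\end{pf}

\section{Concluding remarks}
The factor $m-1$ in the weighted sum theorem of \cite{geo,ksdd} is a computational threshold. For smooth, strongly convex problems with $n+2\leq m\leq\nu_n$ and a preset bound $M\geq n$, linear convergence can be guaranteed if and only if $M\geq m-1$. For larger $m$, linear convergence is impossible for $n\leq M<\nu_n-1$ and possible for $M>2^n-1$. In the hard range, a single oracle call decides whether a point is balanced. Thus a KKT type stopping criterion is cheap to check there, but expensive to meet.

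Two gaps remain. For large $m$, the threshold for linear convergence lies between about $2^{n/2}$ and $2^n$, and we do not know the base of the exponential. The two exponents in \eqref{eq:two} may differ by a factor of order $\log^2n$. We also stress that our estimates are asymptotic in $\eps$, and that the algorithm of Section 4 has very large constants. It shows the limits of the lower bound and is not proposed as a practical method.

\end{document}
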